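# Mediation Analysis Synthetic Control with Confounded Mediators: In Factor Models, One Extra Hidden Instrument Generically Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Synthetic control mediation analysis assumes that, given the latent factor loadings, shocks to the mediator are unrelated to shocks to the outcome. We remove this assumption. We study factor models with many donors, a fixed number of periods, serially independent shocks, and $p$ mediators whose effects change freely over time. A *hidden instrument* is a direction of the loadings that moves the mediators but is absent from the outcome equation. Assuming that $p$ hidden instruments exist does not identify the effects of the mediators, however long the panel. Assuming that $p+1$ exist, and are relevant in each period, identifies them for almost every factor path, among models with no more factors than the true one. The instruments need not be observed or named. We bound the number of periods required. With exactly $p+1$ instruments and at least two outcome factors, the bound is sharp up to one period. Identification extends to nonseparable outcomes when the mediators load on all factors and support, deconvolution and nondegeneracy conditions hold. For the linear model, with more periods and under regularity conditions, we give a closed-form estimator, a consistent check of the instrument count, and asymptotically exact placebo intervals for a single treated unit.

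## 1 Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) estimates the effect of a policy on one unit from a panel of untreated donors. Its usual justification is a factor model in which treatment may depend on unobserved loadings (see also Gobillon and Magnac, 2016; Xu, 2017). Mellace and Pasquini (2019) extend it to causal channels. Their mediation analysis synthetic control (MASC) also matches the post-treatment mediator, and so splits the total effect into a direct and an indirect part. Their example asks how much of the fall in smoking after California's Proposition 99 was due to higher prices.

The appeal of this approach is that a panel might deliver the decomposition without the sequential ignorability required in a cross-section (Imai et al., 2010), and without an observed instrument for the mediator (Frölich and Huber, 2017). One form of ignorability remains, however. Assumption 4 in the appendix of Mellace and Pasquini (2019) makes the outcome shock mean independent of the current mediator. A local demand shock that raises both cigarette prices and sales violates it, while leaving the total effect unharmed. Brown et al. (2023) and Ban et al. (2026) also exclude transitory shocks common to the mediator and the outcome. Deng et al. (2026) and Huber and Oberhänsli (2026) rely on related parallel trends conditions.

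This paper asks when the panel can replace that assumption. The MASC model gives the mediator its own factor loadings, and any direction of these that is absent from the outcome equation is an instrument. But we do not know which directions are absent, and the effect of the mediator is a new unknown in every period. Ordinary instrumental variables analysis needs $p$ instruments for $p$ mediators. We show that not knowing which directions are instruments costs exactly one more.

Our results assume many donors, serially independent shocks, and enough periods. Competing models may not have more factors than the true one, and must have relevant instruments in each period. The positive results hold for almost every factor path.

1. In the linear model, $p+1$ hidden instruments identify the effect of the mediators in every period, whatever the dependence between current shocks. Assuming only $p$ leaves a dense set of values (Theorem 1). With one mediator and $r$ factors, $2r-1$ periods suffice.
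2. The outcome may instead be an unknown continuous function of the mediators and the confounding loadings, with a shock of any dimension. If the mediators load on all factors, then under support, deconvolution and nondegeneracy conditions the distribution of the cross-world outcome is identified for each type of unit (Theorem 2).
3. In the linear model with one mediator that also responds to the current outcome, at most two paths of effects fit the data (Proposition 1).
4. In the linear model, with more periods, the effects of the mediators have a closed form. It yields a check of the instrument count and, under moment and continuity conditions, placebo inference for one treated unit (Theorem 3).

Several literatures are close. Bai and Ng (2010) use estimated factors as instruments when they are known to be excluded. Ahn et al. (2013) and Juodis and Sarafidis (2022) estimate short factor panels from observed instruments. Zeleneev (2024) and Hayakawa and Yamagata (2026) study endogenous regressors without external instruments, for a slope that is constant over time. Kaddoura (2026) identifies unit-specific slopes when a unit's two shocks are uncorrelated. Kang et al. (2016) allow the valid instruments to be unknown, but the candidates are observed and most must be valid. To our knowledge, no earlier result identifies unrestricted period-specific effects from the mere existence of excluded factors.

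We recover the latent structure by the classical arguments of Anderson and Rubin (1956), Kotlarski (1967) and Li and Vuong (1998). The step that finds the instruments is an incidence problem of the kind studied in Schubert calculus (Kleiman and Laksov, 1972).

Section 2 presents the model and results, Section 3 works through an example, and Section 4 concludes. Proofs are in the appendix.

## 2 Mediation Analysis with Hidden Instruments

### 2.1 Notation and theoretical framework

We observe periods $t=1,\dots,T$. Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are donors. There are no spillovers or anticipation effects. Let $M_{it}(d)\in\mathbb R^p$ be the potential mediators, let $Y_{it}(d,m)$ be the potential outcome, and write $Y_{it}^{d,M_{d'}}=Y_{it}(d,M_{it}(d'))$. The direct, indirect and total effects are

$$
\theta_{1t}=Y_{1t}^{1,M_1}-Y_{1t}^{0,M_1},\qquad \delta_{1t}=Y_{1t}^{0,M_1}-Y_{1t}^{0,M_0},\qquad \alpha_{1t}=\theta_{1t}+\delta_{1t}.
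$$

Collect the loadings of both equations in a *type* $\xi_i\in\mathbb R^r$, and omit observed covariates. The MASC model is

$$
M_{it}(0)=\gamma_t+\vartheta_t\xi_i+\nu_{it},\tag{2.1}
$$

$$
Y_{it}(0,m)=\zeta_t+\lambda_t\xi_i+\varphi_t m+\epsilon_{it}.\tag{2.2}
$$

Here $\vartheta_t$ is $p\times r$, $\lambda_t$ is $1\times r$ and $\varphi_t$ is $1\times p$. Treatment shifts the mediators, $M_{1t}(1)=M_{1t}(0)+\psi_t$, and $Y_{1t}(1,m)$ is unrestricted. Thus $\delta_{1t}=\varphi_t\psi_t$. Both $\psi_t$ and $\alpha_{1t}$ are ordinary total effects, so the additional difficulty of mediation analysis lies in $\varphi_t$.

**Assumption 1.** Donors are i.i.d. Their types have mean zero and identity covariance, which is a normalization. The pairs $(\epsilon_{it},\nu_{it})$ have mean zero and finite variance, and are independent over time and of $\xi_i$.

The dependence between $\epsilon_{it}$ and $\nu_{it}$ is unrestricted. To see why this matters, suppose that $E(\epsilon_{it}\mid\nu_{it})=\tau_t\nu_{it}$ for all units. Take weights that sum to one and depend only on types, pre-treatment data and period-$t$ mediators. If they reproduce $\xi_1$ and $M_{1t}(1)$ exactly, then $\sum_jw_j\nu_{jt}=\nu_{1t}+\psi_t$. The synthetic $Y_{1t}^{0,M_1}$ therefore has bias $\tau_t\psi_t$, however long the pre-treatment period.

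For untreated observations, $Z_{it}=(Y_{it},M_{it}')'$ has the reduced form

$$
Z_{it}=c_t+B_t\xi_i+e_{it},\qquad 
B_t=\begin{pmatrix}\lambda_t+\varphi_t\vartheta_t\\ \vartheta_t\end{pmatrix},\qquad 
e_{it}=\begin{pmatrix}\epsilon_{it}+\varphi_t\nu_{it}\\ \nu_{it}\end{pmatrix}.\tag{2.3}
$$

For any alternative slopes $\tilde\varphi_t$, set

$$
(\tilde\zeta_t,\ \tilde\lambda_t,\ \tilde\epsilon_{it})=(\zeta_t,\ \lambda_t,\ \epsilon_{it})+(\varphi_t-\tilde\varphi_t)(\gamma_t,\ \vartheta_t,\ \nu_{it}).\tag{2.4}
$$

This preserves Assumption 1, every observation and the total effect. It changes the indirect effect to $\tilde\varphi_t\psi_t$. Some further assumption is therefore needed.

### 2.2 Additional assumptions and identification

Let $A_t$ be the row space of $\vartheta_t$, and define

$$
H=\operatorname{span}\{\lambda_1,\dots,\lambda_T\},\qquad V=A_1+\dots+A_T .
$$

Discarding unused factors, $H+V=\mathbb R^r$. Write $F=\dim H$, $v=\dim V$ and $k=r-F$. Throughout, the true structure has $F\ge1$. The types that the outcome equation ignores, $\{x:\lambda_tx=0\text{ for all }t\}$, form a space of dimension $k$. We call $k$ the number of hidden instruments.

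**Assumption 2($\kappa$).** There are at least $\kappa$ hidden instruments. In each period, the rows of $\vartheta_t$ are linearly independent modulo $H$.

The second sentence is the usual relevance condition. The assumption does not say which directions are instruments, and it does not fix $F$.

Let $\mathcal L(r,\kappa)$ be the class of structures (2.1)–(2.2) that have at most $r$ factors and satisfy Assumptions 1 and 2($\kappa$). In our positive results, $r$ is the smallest number of factors compatible with the data (Lemma 1), as is customary in factor analysis.

"Almost every factor path" refers to Lebesgue measure on $(\lambda_t,\vartheta_t)_{t\le T}\in(H\times V^p)^T$, for fixed $H$ and $V$. The exceptional set does not depend on the slopes or on any distribution. Only the true path must avoid it, and competing structures need not. Put

$$
n^*=\max\{\lceil k/p\rceil,\ r-v,\ \lceil r/(p+1)\rceil\}.
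$$

For almost every path, any $n^*$ of the matrices $B_t$ jointly have rank $r$.

**Theorem 1.** *Let the true structure be (2.1)–(2.2) with $r$ factors, and let Assumption 1 hold.*

*(a) Suppose that $p<\kappa\le k$ and*

$$
T(\kappa-p)>\kappa(r-\kappa),\qquad T\ge 2n^*+1.\tag{2.5}
$$

*For almost every factor path, the true structure is in $\mathcal L(r,\kappa)$. Every member of this class with the same donor covariance matrix has the same $\varphi_1,\dots,\varphi_T$.*

*(b) Suppose that the true structure is in $\mathcal L(r,p)$ and that $\lambda_t\ne0$. For any $T$, every $b$ outside a finite union of proper affine subspaces of $\mathbb R^{1\times p}$ is the value of $\varphi_t$ in a member of $\mathcal L(r,p)$ that generates the same data.*

*(c) Suppose that $p<\kappa=k$ and $T(\kappa-p)<\kappa(r-\kappa)$. For almost every factor path and every $t$, a continuum of values of $\varphi_t$ arise in members of $\mathcal L(r,\kappa)$ that generate the same data.*

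Parts (b) and (c) hold even if the types are observed. With one mediator and $\psi_t\neq0$, part (b) says that all but finitely many real numbers are possible values of the indirect effect.

The intuition comes from counting restrictions. A candidate set of instruments is an $r\times\kappa$ matrix $P$, up to a change of basis, and has $\kappa(r-\kappa)$ free parameters. In period $t$ it must satisfy $(\lambda_t+\varphi_t\vartheta_t)P=b\,\vartheta_tP$ for some $b$. This gives $\kappa-p$ overidentifying restrictions. When $\kappa=p$ there are none, and almost every candidate passes. When $\kappa>p$ the restrictions accumulate over time, while $P$ stays the same. The proof shows that they eliminate false candidates globally.

If $k=\kappa=p+1$ and $F\ge2$, then $n^*\le F$, and the first inequality in (2.5) implies the second. The slopes are then generically identified when $T>(p+1)F$, and generically unidentified when $T<(p+1)F$. We do not settle the case of equality. If $p=1$ and $\kappa=2$, then $n^*\le r-1$, so $T\ge2r-1$ always suffices.

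### 2.3 Nonseparable outcomes and reverse effects

Identification does not rest on the linearity of the outcome. Keep (2.1), and replace (2.2) by

$$
Y_{it}(0,m)=h_t(m,\Pi\xi_i,\epsilon_{it}).\tag{2.6}
$$

The matrix $\Pi$ is unknown, $F\times r$ and of rank $F$. The functions $h_t$ are unknown, measurable, and continuous in their first two arguments. The shock $\epsilon_{it}$ may have any dimension. The effect of the mediators can now differ across levels, units and periods. In Assumption 2, $H$ is now the row space of $\Pi$. Assumption 1 is replaced by the following.

**Assumption 3.** Donors are i.i.d. Their types have mean zero, identity covariance and support $\mathbb R^r$. Each $\nu_{it}$ has mean zero and finite variance. For each $t$, the three blocks $\xi_i$, $(\epsilon_{it},\nu_{it})$ and $(\nu_{is})_{s\ne t}$ are independent. The characteristic functions of $\xi_i$ and of each $\nu_{it}$ have no zeros.

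We also need the confounders to matter in enough periods. Let $Q_t(a,z)$ be the law of

$$
\big(h_t(\gamma_t+a+\nu_{it},\,z,\,\epsilon_{it}),\ \nu_{it}\big).
$$

Call $w\in\mathbb R^F$ *idle* in period $t$ if $Q_t(a,z+sw)=Q_t(a,z)$ for all $a$, $z$ and $s\in\mathbb R$. Let $\Lambda_t$ be the set of rows $c\Pi$ such that $cw=0$ for all idle $w$.

**Assumption 4.** One can choose $\lambda_t\in\Lambda_t$, $t=1,\dots,T$, so that any $F$ of them are linearly independent.

This holds, for example, if no period has a nonzero idle direction. In the linear model, $\Lambda_t$ is the line spanned by $\lambda_t$.

**Theorem 2.** *Fix a structure (2.1), (2.6), apart from the matrices $\vartheta_t$, that satisfies Assumptions 3 and 4. Suppose that $p<\kappa\le r-F$ and*

$$
T(\kappa-p)>\kappa(r-\kappa),\qquad T\ge2\lceil r/p\rceil+1 .
$$

*For almost every $(\vartheta_t)\in(\mathbb R^{p\times r})^T$, the following holds. Take any structure of the same form, with at most $r$ factors, that satisfies Assumptions 2($\kappa$) and 3 and gives the donors the same distribution. After an orthogonal relabelling of types, it has the same conditional law of*

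$$
\big(Y_{it}(0,M_{it}(0)+\psi),\ M_{it}(0)\big)\quad\text{given }\xi_i=\xi
$$

*for every $t$, $\xi\in\mathbb R^r$ and $\psi\in\mathbb R^p$.*

With one mediator, both conditions on $T$ reduce to $T\ge2r+1$. The condition $\kappa>p$ cannot be dropped, because the examples of Theorem 1(b) with normal variables and $V=\mathbb R^r$ belong to this model.

The proof has a synthetic control reading. The cross-world outcome of type $\xi$ is distributed as the factual outcome of donors of type $\xi+x$, where $\Pi x=0$ and $\vartheta_tx=\psi$. The right donors reach the treated unit's mediator through their hidden instruments. Once $x$ is known, this is the control function argument of Imbens and Newey (2009).

Theorem 2 also covers a population of treated units. Suppose that their types have any distribution with a finite mean, that their shocks are independent of their types and distributed as the donors' shocks, and that they share a shift $\psi_t$. If $T_0\ge\lceil r/p\rceil$, deconvolving their pre-treatment mediators gives the distribution of their types. Their mean mediator then gives $\psi_t$. Integrating over types identifies the laws of $Y^{0,M_0}$ and $Y^{0,M_1}$, and hence the average direct and indirect effects whenever these exist.

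We next return to the linear model. Mellace and Pasquini (2019) must also assume that prices do not react at once to consumption. To allow such a reaction, let $p=1$, keep (2.2), and replace (2.1) for the donors by

$$
M_{it}=\gamma_t+\vartheta_t\xi_i+\beta_tY_{it}+\nu_{it},\qquad \beta_t\varphi_t\ne1.\tag{2.7}
$$

**Proposition 1.** *Let Assumption 1 hold, $k\ge2$, and $T\ge\max\{2r-3,\,2n^*+1\}$. For almost every factor path, solving (2.2) and (2.7) for the mediator gives a structure in $\mathcal L(r,2)$. Every member of this class with the same covariance matrix has either $\tilde\varphi_t=\varphi_t$ for all $t$, or $\beta_t\tilde\varphi_t=1$ for all $t$.*

The two candidates are the demand curve and the supply curve. A similar labelling problem arises in Rigobon (2003). Knowing that $\varphi_t<0\le\beta_t$ in a single period selects the demand curve in all periods. The second candidate does occur when $r-v\ge2$ and no $\beta_t$ is zero, since (2.7) can then be solved for $Y_{it}$. So "almost every" cannot be replaced by "every" in Theorem 1(a).

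### 2.4 Estimation and inference

We now work in the linear model (2.1)–(2.2). Let $C$ be the covariance matrix of a donor's observations. Stack the $B_t$ in $B$, and put $G=BB'$. The off-diagonal blocks of $G$ are those of $C$. Split the periods other than $t$ into two sets $\mathcal A$ and $\mathcal B$, as equal in size as possible. By Lemma 1,

$$
G_{tt}=C_{t\mathcal A}\,C_{\mathcal B\mathcal A}^{+}\,C_{\mathcal Bt},\tag{2.8}
$$

where $+$ denotes the Moore–Penrose inverse.

Let $\mathbf y_t$ be the row of $G$ for $Y_{it}$, and let $\mathbf m_t$ be the $p$ rows for $M_{it}$. For a row $x$, let $x\wedge\mathbf m_s$ be the vector of all maximal minors of the matrix with rows $x$ and $\mathbf m_s$. It is linear in $x$, and adding a combination of the rows of $\mathbf m_s$ to $x$ leaves it unchanged. Hence $\mathbf y_s\wedge\mathbf m_s$ does not depend on $\varphi_s$ once the factor rows are expressed in common coordinates. This linearization is in the spirit of Longuet-Higgins (1981).

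Let $R$ project onto the orthogonal complement of $\mathcal N=\operatorname{span}\{\mathbf y_s\wedge\mathbf m_s:s\le T\}$, and consider the linear least squares problem

$$
\min_b\ \sum_{s=1}^T\big\|R\,[(\mathbf y_t-b\,\mathbf m_t)\wedge\mathbf m_s]\big\|^2 .\tag{2.9}
$$

Write its quadratic part as $b\,\Gamma_tb'$. Sample versions, marked by hats, use the donors' sample covariance with divisor $J$. In forming pseudo-inverses and $\hat R$, they discard singular values below $J^{-1/3}$. Let $\hat\varphi_t$ solve the sample version of (2.9). None of $r$, $F$ or $k$ has to be supplied.

Let $\mathcal P=\{1,\dots,T_0\}$, and let bars denote donor means. For $t>T_0$ and every unit $i$, define

$$
\hat U_{it}=Z_{it}-\bar Z_t-\hat G_{t\mathcal P}\hat G_{\mathcal P\mathcal P}^+(Z_{i\mathcal P}-\bar Z_{\mathcal P}),\qquad
\hat\delta_{it}=\hat\varphi_t\hat U_{it}^M,\qquad 
\hat\theta_{it}=\hat U_{it}^Y-\hat\varphi_t\hat U_{it}^M .
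$$

The superscripts pick out the outcome and mediator components. For the treated unit, $\hat U_{1t}=Z_{1t}-\sum_jw_jZ_{jt}$ is a synthetic control gap, with weights

$$
w_j=J^{-1}\big\{1+(Z_{j\mathcal P}-\bar Z_{\mathcal P})'\hat G_{\mathcal P\mathcal P}^+(Z_{1\mathcal P}-\bar Z_{\mathcal P})\big\}.
$$

These sum to one and may be negative.

As in Abadie et al. (2010) and Conley and Taber (2011), the donors supply placebo estimates. For $0<u<1/2$, let $\hat q_u$ and $\hat q_{1-u}$ be the empirical quantiles of the donors' $\hat\theta_{jt}$. The interval for $\theta_{1t}$ is $[\hat\theta_{1t}-\hat q_{1-u},\ \hat\theta_{1t}-\hat q_u]$. The interval for $\delta_{1t}$ is defined in the same way.

**Theorem 3.** *Let Assumption 1 hold with finite fourth moments, and let $T\ge\max\{F\binom vp,\ 2n^*+1\}$ be fixed. For almost every factor path, the following hold as $J\to\infty$.*

*(a) If $k>p$, then $\Gamma_t$ is positive definite and $\varphi_t$ is the unique solution of (2.9). If $k\le p$, then $\Gamma_t=0$. Declaring that $k>p$ exactly when the smallest eigenvalue of $\hat\Gamma_t$ exceeds $J^{-1/3}$ is correct with probability tending to one.*

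*(b) If $k>p$, then $\sqrt J(\hat\varphi_t-\varphi_t)$ converges to a centered normal law.*

*(c) Suppose that $k>p$, that $T_0\ge n^*$, and that the shocks have densities. Let the shocks of unit 1 be distributed as a donor's and independent of the donors. For any fixed $\xi_1$ and $t>T_0$, the coverage of the interval for $\theta_{1t}$ tends to $1-2u$. The same holds for $\delta_{1t}$ if $\varphi_t\neq0$.*

The intervals do not shrink to points, because the treated unit's own shocks do not average out. They need no overlap condition on its type or its mediator. The limits are pointwise, so they give no protection against weak hidden instruments.

## 3 A step-by-step numerical example

This section uses population quantities that can be checked by hand. There is one mediator, with $r=3$, $T=5$ and $T_0=4$.

**Factor rows.** The donors' covariances give the rows of $B$ up to a rotation. We use these in place of the rows of $G$, which are their images under an injective linear map. In three dimensions the wedge is the cross product.

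| $t$ | $\mathbf m_t$ | $\mathbf y_t$ | $\mathbf y_t\times\mathbf m_t$ |
|---|---|---|---|
| 1 | $(1,0,0)$ | $(0,1,1)$ | $(0,1,-1)$ |
| 2 | $(0,1,0)$ | $(2,1,2)$ | $(-2,0,2)$ |
| 3 | $(0,0,1)$ | $(1,1,-1)$ | $(1,-1,0)$ |
| 4 | $(1,2,0)$ | $(-1,-4,2)$ | $(-4,2,2)$ |
| 5 | $(1,0,3)$ | $(1,3,-3)$ | $(9,-6,-3)$ |

**Finding the instruments.** With two hidden instruments, $H$ is a line contained in each plane $\operatorname{span}\{\mathbf y_t,\mathbf m_t\}$. The last column lists normals to these planes. They span the plane orthogonal to $(1,1,1)$, so $H$ is spanned by $(1,1,1)$. Two periods determine this line, and the other three confirm it.

**Recovering the slopes.** Requiring $\mathbf y_t-\varphi_t\mathbf m_t\in H$ gives $\varphi=(-1,-1,-2,-3,-2)$.

**Results.** Suppose that the policy raises the mediator by $\psi_5=1$ and has total effect $-3$. The indirect effect is then $-2$ and the direct effect is $-1$. If $\tau_5=3$, exact matching on the type and the mediator is centered instead at an indirect effect of $+1$ and a direct effect of $-4$.

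**Assuming only one instrument.** The direction $P=(1,2,1)'$ is relevant in every period, and gives $\tilde\varphi_5=\mathbf y_5P/\mathbf m_5P=1$. A researcher who assumes only one hidden instrument cannot rule out the wrong sign.

## 4 Conclusions

In the factor model behind MASC, the mediator need not be exogenous. With many donors, enough periods and generic factors, exogeneity can be replaced by the existence of one more hidden instrument than there are mediators. That count cannot be lowered.

The results rest on serially independent mediator shocks and on a minimal total number of factors. We give an estimator only for the linear model without reverse effects, and it may need more periods than identification does. Estimation in the nonseparable model, and inference that is robust to weak hidden instruments, remain open.

## Appendix

### A Auxiliary results

We use one standard fact about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3).

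**(D)** Let $\mathcal G$ be semialgebraic of dimension at most $g$. Let $\mathcal X\subset\mathcal G\times\mathbb R^N$ be semialgebraic, and suppose that each fibre over $\mathcal G$ has codimension at least $c$ in $\mathbb R^N$. Then the projection of $\mathcal X$ on $\mathbb R^N$ has codimension at least $c-g$. It is Lebesgue null if $c>g$.

We identify subspaces with their projection matrices. The subspaces of codimension $\kappa$ in $\mathbb R^r$ that contain $n\le r-\kappa$ given independent vectors form a Grassmannian of dimension $\kappa(r-\kappa-n)$.

The first lemma is the Anderson–Rubin argument in block form.

**Lemma 1.** *Let $Z_t=c_t+B_t\xi+e_t$, where $\operatorname{Var}(\xi)=I_r$ and $\xi,e_1,\dots,e_T$ are uncorrelated. Suppose that for each $t$ there are disjoint sets of other periods, $\mathcal A$ and $\mathcal B$, such that $B_{\mathcal A}$ and $B_{\mathcal B}$ have rank $r$. Then (2.8) holds. Any model of this form with at most $r$ factors and the same covariance has exactly $r$ factors, and has $\tilde B=BO$ for an orthogonal $O$.*

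*Proof.* We have $C_{st}=B_sB_t'$ for $s\neq t$. Hence $C_{\mathcal B\mathcal A}=B_{\mathcal B}B_{\mathcal A}'$ has rank $r$. The competing model must therefore have $r$ factors, with $\tilde B_{\mathcal A}$ and $\tilde B_{\mathcal B}$ of full column rank. In either model, $C_{\mathcal B\mathcal A}^+=(B_{\mathcal A}')^+B_{\mathcal B}^+$, and so

$$
C_{t\mathcal A}C_{\mathcal B\mathcal A}^+C_{\mathcal Bt}=B_tB_{\mathcal A}'(B_{\mathcal A}')^+B_{\mathcal B}^+B_{\mathcal B}B_t'=B_tB_t'.
$$

Thus $BB'=\tilde B\tilde B'$, which gives the rotation. ∎

In model (2.3), the row space of $B_t$ is $\operatorname{span}(\lambda_t)+A_t$. By the definition of $n^*$, there is an integer $a$ with

$$
\max\{r-v,\ r-n^*p\}\le a\le\min\{F,\ n^*\}.
$$

Since $r-v\le a\le F$, some basis of $\mathbb R^r$ consists of $a$ vectors of $H$ and $r-a$ vectors of $V$. Any $n^*$ periods can accommodate this basis among their rows. The corresponding determinant is a nonzero polynomial, so these periods have rank $r$ for almost every path. Lemma 1 therefore applies when $T\ge2n^*+1$.

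The next lemma is the main step.

**Lemma 2.** *Let $H+V=\mathbb R^r$, $\dim H=F\geq1$, $p<\kappa\le r-F$ and $T(\kappa-p)>\kappa(r-\kappa)$. Fix $\lambda_1,\dots,\lambda_T\in H$, any $F$ of which are linearly independent. For almost every $(\vartheta_t)\in(V^p)^T$, every subspace $\tilde H$ of codimension at least $\kappa$ that satisfies*

$$
\lambda_t\in\tilde H+A_t\quad\text{for all }t\tag{A.1}
$$

*contains $H$.*

*Proof.* The inequality gives $T>r-\kappa\ge F$, so the $\lambda_t$ span $H$. Suppose that $\tilde H$ satisfies (A.1) and misses some $x\in H$. Enlarge $\tilde H$ to have codimension exactly $\kappa$ while still missing $x$. This preserves (A.1).

By (A.1), $H\subset\tilde H+V$, and hence $\tilde H+V=\mathbb R^r$. Let $S=\{t:\lambda_t\in\tilde H\}$ and $n=|S|$. Since $H\not\subset\tilde H$, we have $n\le F-1$, and the $\lambda_t$ with $t\in S$ are independent.

Now fix such a set $S$. Let $\mathcal G_S$ consist of the subspaces $\tilde H$ of codimension $\kappa$ that satisfy $\tilde H+V=\mathbb R^r$ and contain $\lambda_t$ exactly for $t\in S$. It is semialgebraic, of dimension at most $\kappa(r-\kappa-n)$.

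Fix $\tilde H\in\mathcal G_S$ and $t\notin S$, and let bars denote images in $\mathbb R^r/\tilde H\cong\mathbb R^\kappa$. The linear map $\vartheta_t\mapsto\bar\vartheta_t$ takes $V^p$ onto $\mathbb R^{p\times\kappa}$, and $\bar\lambda_t\ne0$. Condition (A.1) says that $b\bar\vartheta_t=\bar\lambda_t$ for some $b\in\mathbb R^{1\times p}$, which must be nonzero. For each such $b$, this confines $\vartheta_t$ to an affine subspace of codimension $\kappa$. By (D), the union over $b$ has codimension at least $\kappa-p$.

Different periods constrain different matrices. The paths that satisfy (A.1) for this $\tilde H$ therefore have codimension at least

$$
(T-n)(\kappa-p)>\kappa(r-\kappa)-n(\kappa-p)\ge\kappa(r-\kappa-n)\ge\dim\mathcal G_S .
$$

By (D), the paths that satisfy (A.1) for some $\tilde H\in\mathcal G_S$ form a null set. There are finitely many sets $S$. ∎

### B Identification of $\varphi_t$: proof of Theorem 1

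**Part (a).** For almost every path, any $F$ of the $\lambda_t$ are independent. Relevance also holds almost everywhere, because $V$ maps onto $\mathbb R^r/H$ and $k>p$. By Fubini's theorem, the conclusion of Lemma 2 holds for almost every path.

Take a competing structure. By Lemma 1, we may rotate its types so that $\tilde B=B$. Then $\tilde\vartheta_t=\vartheta_t$ and

$$
\tilde\lambda_t=\lambda_t+(\varphi_t-\tilde\varphi_t)\vartheta_t .
$$

The span $\tilde H$ of the $\tilde\lambda_t$ has codimension at least $\kappa$ and satisfies (A.1). Hence $H\subset\tilde H$, and so $(\varphi_t-\tilde\varphi_t)\vartheta_t\in\tilde H$. Relevance in the competing structure gives $\tilde\varphi_t=\varphi_t$.

**Part (b).** Put $x_b=\lambda_t+(\varphi_t-b)\vartheta_t$. For each $s$, the set $\{b:x_b\in A_s\}$ is affine or empty. It excludes $b=\varphi_t$, because $\lambda_t\ne0$ and $A_s\cap H=\{0\}$. Take $b$ outside these $T$ sets.

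For each $s$, the row $x_b$ and the rows of $\vartheta_s$ are linearly independent. Thus $\det(\vartheta_sP)$ is a nonzero polynomial on the linear space $\{P\in\mathbb R^{r\times p}:x_bP=0\}$. Choose $P$ in this space at which all $T$ determinants are nonzero. Set

$$
\tilde\varphi_s=(\lambda_s+\varphi_s\vartheta_s)P(\vartheta_sP)^{-1}
$$

and apply (2.4). Then $\tilde\varphi_t=b$, and $\tilde\lambda_sP=0$ for all $s$. Since every $\vartheta_sP$ is invertible, the new structure satisfies Assumption 2($p$).

**Part (c).** Choose coordinates in which $H=\mathbb R^F\times\{0\}$. Write $\lambda_t=(\ell_t,0)$ and $\vartheta_t=(a_t,\bar\vartheta_t)$. The block $\bar\vartheta_t$ ranges over all of $\mathbb R^{p\times k}$. For $K\in\mathbb R^{F\times k}$ let $P_K=(K',I_k)'$, and consider the equations

$$
(\lambda_t+b_t\vartheta_t)P_K=\ell_tK+b_t(a_tK+\bar\vartheta_t)=0,\qquad t=1,\dots,T.\tag{B.1}
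$$

For almost every path, $\vartheta_tP_K$ has rank $p$ when $K$ is small. Any solution near $(K,b)=0$ then gives, through (2.4) with $\tilde\varphi_t=\varphi_t-b_t$, a member of $\mathcal L(r,k)$ that generates the same data. The derivative of (B.1) at zero is

$$
L(\dot K,\dot b)=(\ell_t\dot K+\dot b_t\bar\vartheta_t)_{t\le T}.
$$

We first show that $L$ is onto for almost every path. Fix the $\ell_t$ so that any $F$ of them are independent. If $L$ is not onto, there is a unit vector $(u_1,\dots,u_T)\in(\mathbb R^k)^T$ with

$$
\sum_t\ell_t'u_t'=0,\qquad \bar\vartheta_tu_t=0\quad\text{for all }t.
$$

Suppose that exactly $n$ of the $u_t$ are nonzero. The first equation forces $n>F$. For a given support, it confines the vector to a set of dimension less than $(n-F)k$. Each such vector imposes $np$ independent linear conditions on $(\bar\vartheta_t)$. Since $n(k-p)\le T(k-p)<Fk$, we have $(n-F)k<np$. By (D), the failure set is null.

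The domain of $L$ has dimension $Fk+Tp>Tk$. By the implicit function theorem, the solutions of (B.1) near zero form a manifold with tangent space $\ker L\ne\{0\}$. An element of $\ker L$ with $\dot b=0$ has $\dot K=0$, because the $\ell_t$ span $\mathbb R^F$. Hence, for some $t$, $\dot b_t$ is not identically zero on $\ker L$.

This last property says that the map $(L,\dot b_t)$ has larger rank than $L$. The rank of a matrix with polynomial entries is constant almost everywhere. By symmetry across periods, the almost-everywhere rank of $(L,\dot b_t)$ does not depend on $t$. The property therefore holds for every $t$, and each $b_t$ takes a continuum of values on the manifold. ∎

### C Derivation of the law of $Y^{0,M_1}$: proof of Theorem 2

We drop the index $i$. Choose $\lambda_t$ as in Assumption 4, noting that $\Lambda_t$ does not depend on $(\vartheta_s)$. For almost every $(\vartheta_s)$, three things hold: any $\lceil r/p\rceil$ of these matrices jointly have rank $r$; each $(\vartheta_t',\Pi')'$ has full row rank; and the conclusion of Lemma 2 holds with $V=\mathbb R^r$. Fix such a path and a competing structure.

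*Step 1: the outcome given the type.* Under Assumption 3, the $\nu_t$ are mutually independent. Apply Lemma 1 to the mediators alone, and rotate so that $\tilde\vartheta_t=\vartheta_t$. Equality of means gives $\tilde\gamma_t=\gamma_t$. Fix $t$, take $\mathcal A$ and $\mathcal B$ as in Lemma 1, and set

$$
W_1=\vartheta_{\mathcal A}^+(M_{\mathcal A}-\gamma_{\mathcal A})=\xi+\eta_1,\qquad 
W_2=\vartheta_{\mathcal B}^+(M_{\mathcal B}-\gamma_{\mathcal B})=\xi+\eta_2 .
$$

In both structures, $\xi$, $(\epsilon_t,\nu_t)$, $\eta_1$ and $\eta_2$ are independent, and $E\eta_2=0$. Write $\phi$ for characteristic functions. Kotlarski's identity is

$$
\frac{E[\mathrm iW_2e^{\mathrm iu'W_1}]}{E[e^{\mathrm iu'W_1}]}=\frac{\nabla\phi_\xi(u)}{\phi_\xi(u)} .
$$

With $\phi_\xi(0)=1$, it determines $\phi_\xi$, and hence $\phi_{\eta_1}=\phi_{W_1}/\phi_\xi$. Dividing the characteristic function of $(Y_t,M_t,W_1)$ by $\phi_{\eta_1}$ gives that of $(Y_t,M_t,\xi)$. Since $\nu_t=M_t-\gamma_t-\vartheta_t\xi$, both structures have the same law of $(Y_t,\nu_t,\xi)$.

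The conditional law of $(Y_t,\nu_t)$ given $\xi$ is $Q_t(\vartheta_t\xi,\Pi\xi)$. It is weakly continuous in $\xi$ by dominated convergence, and $\xi$ has full support. Therefore

$$
Q_t(\vartheta_t\xi,\Pi\xi)=\tilde Q_t(\vartheta_t\xi,\tilde\Pi\xi)\qquad\text{for all }\xi\in\mathbb R^r.\tag{C.1}
$$

*Step 2: the instruments.* Let $x\in\ker\vartheta_t\cap\ker\tilde\Pi$. The right side of (C.1) is unchanged when $\xi$ is replaced by $\xi+sx$. The map $\xi\mapsto(\vartheta_t\xi,\Pi\xi)$ is onto, so $\Pi x$ is idle in period $t$. Hence $\lambda_tx=0$.

Thus $\lambda_t$ annihilates $\ker\vartheta_t\cap\ker\tilde\Pi$. This means that $\lambda_t\in A_t+\tilde H$, where $\tilde H$ is the row space of $\tilde\Pi$. Lemma 2 gives $H\subset\tilde H$.

*Step 3: the counterfactual.* Given $\psi$, relevance in the competing structure provides $x$ with $\tilde\Pi x=0$ and $\vartheta_tx=\psi$. By Step 2, $\Pi x=0$ as well. Evaluating (C.1) at $\xi+x$ gives

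$$
Q_t(\vartheta_t\xi+\psi,\Pi\xi)=\tilde Q_t(\vartheta_t\xi+\psi,\tilde\Pi\xi).
$$

The two sides are the conditional laws of $(Y_t(0,M_t(0)+\psi),\nu_t)$ given $\xi$ in the two structures. In both, $M_t(0)=\gamma_t+\vartheta_t\xi+\nu_t$. ∎

### D Reverse effects: proof of Proposition 1

Solving the system gives (2.1) with factor row

$$
\vartheta_t^*=\frac{\vartheta_t+\beta_t\lambda_t}{1-\beta_t\varphi_t}
$$

and shock $(\nu_{it}+\beta_t\epsilon_{it})/(1-\beta_t\varphi_t)$. Assumption 1 is preserved, and $\vartheta_t^*\notin H$ for almost every path. The row space of $B_t$ is still $\operatorname{span}\{\lambda_t,\vartheta_t\}$, so Lemma 1 applies. After a rotation, a competing structure has $\tilde\lambda_t=\lambda_t+(\varphi_t-\tilde\varphi_t)\vartheta_t^*$. Multiplying by $1-\beta_t\varphi_t$,

$$
(1-\beta_t\tilde\varphi_t)\lambda_t+(\varphi_t-\tilde\varphi_t)\vartheta_t\in\tilde H.\tag{D.1}
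$$

The two coefficients cannot both vanish, so $\lambda_t$ and $\vartheta_t$ are linearly dependent modulo $\tilde H$.

We claim that, for almost every path, $\tilde H$ contains $H$ or $V$. If it contains neither, enlarge it to a subspace of codimension 2 that still contains neither. For a fixed subspace of this kind, the images of $H$ and $V$ in the two-dimensional quotient are nonzero and together span it. The determinant of the images of $\lambda_t$ and $\vartheta_t$ is then a nonzero polynomial on $H\times V$. The paths on which all $T$ determinants vanish have codimension at least $T>2(r-2)$. The subspaces form a set of dimension at most $2(r-2)$, so (D) proves the claim.

Relevance in the competing structure means that $\vartheta_t^*\notin\tilde H$. If $H\subset\tilde H$, then $(\varphi_t-\tilde\varphi_t)\vartheta_t^*\in\tilde H$, and so $\tilde\varphi_t=\varphi_t$ for all $t$. If $V\subset\tilde H$, then $\lambda_t\notin\tilde H$, since otherwise $\vartheta_t^*\in\tilde H$. In this case (D.1) gives $\beta_t\tilde\varphi_t=1$ for all $t$. ∎

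### E Derivation of the estimator's properties: proof of Theorem 3

**The population problem.** We have $\mathbf y_t=(\lambda_t+\varphi_t\vartheta_t)B'$ and $\mathbf m_t=\vartheta_tB'$. The map $x\mapsto xB'$ is injective, and so is the map it induces on exterior powers. Questions of membership in $\mathcal N$ can therefore be settled in $\bigwedge^{p+1}\mathbb R^r$. There, $\mathcal N$ is spanned by the vectors $\lambda_s\wedge\vartheta_s$, where $\vartheta_s$ stands for the exterior product of its rows.

Let $\mathcal N^*$ be the span of all $\lambda\wedge\vartheta$ with $\lambda\in H$ and $\vartheta\in V^p$. Its dimension is at most $F\binom vp\le T$. A given proper subspace of $\mathcal N^*$ contains $\lambda\wedge\vartheta$ only on the zero set of a nonzero polynomial. Almost everywhere, each new period thus raises the dimension of the span until it is full. Hence $\mathcal N=\mathcal N^*$. In particular, $\lambda_t\wedge\vartheta_s\in\mathcal N$ for all $s$, so the objective in (2.9) equals $(b-\varphi_t)\Gamma_t(b-\varphi_t)'$.

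Suppose that $k>p$ and $b\Gamma_tb'=0$. Then $(b\vartheta_t)\wedge\vartheta_s\in\mathcal N^*$ for all $s$. Passing to the quotient by $H$ annihilates $\mathcal N^*$, so $(b\bar\vartheta_t)\wedge\bar\vartheta_s=0$. Thus $b\bar\vartheta_t$ lies in the row space of every $\bar\vartheta_s$. These are $T\ge\binom kp\ge k$ generic proper subspaces of $\mathbb R^k$, and their intersection is zero. Relevance gives $b=0$, so $\Gamma_t$ is positive definite.

Suppose instead that $k\le p$. Extend a basis of $H\cap V$ to a basis of $V$, which adds $k$ vectors. Any $p+1$ vectors of this basis include one from $H$. Hence $\bigwedge^{p+1}V\subset\mathcal N^*$, and $\Gamma_t=0$.

**Sampling error.** By the central limit theorem, $\sqrt J(\hat C-C)$ is asymptotically normal. Suppose that a matrix satisfies $\hat X-X=O_p(J^{-1/2})$. By Weyl's inequality, the threshold $J^{-1/3}$ retains exactly $\operatorname{rank}X$ singular values with probability tending to one. Near $X$, these singular values are separated from the rest. The truncated pseudo-inverse and the associated projections are therefore smooth functions of $\hat X$.

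Apply this first to (2.8), and then to the matrices that define $\hat R$ and $\hat G_{\mathcal P\mathcal P}^+$. With probability tending to one, $\hat G$, $\hat R$, $\hat\Gamma_t$ and $\hat G_{\mathcal P\mathcal P}^+$ equal smooth functions of $\hat C$ that take the population values at $C$. Thus $\hat\Gamma_t-\Gamma_t=O_p(J^{-1/2})$, which completes (a). When $k>p$, $\hat\varphi_t$ is also such a function, and the delta method gives (b).

**Placebo intervals.** Since $T_0\ge n^*$, the matrix $B_{\mathcal P}$ has full column rank. Hence $\Omega_t=G_{t\mathcal P}G_{\mathcal P\mathcal P}^+=B_tB_{\mathcal P}^+$ satisfies $\Omega_tB_{\mathcal P}=B_t$. The type cancels from the gap, and with $\eta_{it}=e_{it}-\Omega_te_{i\mathcal P}$ we obtain

$$
\hat U_{1t}=(\alpha_{1t},\psi_t')'+\eta_{1t}+o_p(1).
$$

Consequently,

$$
\hat\theta_{1t}-\theta_{1t}=\eta_{1t}^Y-\varphi_t\eta_{1t}^M+o_p(1),\qquad 
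\hat\delta_{1t}-\delta_{1t}=\varphi_t\eta_{1t}^M+o_p(1).
$$

The first leading term is $\epsilon_{1t}$ plus an independent variable. The second is $\varphi_t\nu_{1t}$ plus an independent variable. Under the stated conditions, each has a continuous distribution function. Consider either one, and call its distribution function $\Phi$.

For each donor $j$, the placebo estimate differs from the same function of $\eta_{jt}$ by at most $o_p(1)(1+\|Z_j\|)$, where the $o_p(1)$ factor is common to all donors. The average absolute difference thus tends to zero in probability. The $\eta_{jt}$ are i.i.d. with the law of $\eta_{1t}$, so the placebo distribution function converges uniformly in probability to $\Phi$. It follows that $\Phi(\hat q_u)\to_pu$ and $\Phi(\hat q_{1-u})\to_p1-u$.

Finally, $\Phi$ evaluated at the treated unit's estimation error converges in distribution to a uniform variable. Since $\Phi$ is monotone, that error lies in $[\hat q_u,\hat q_{1-u}]$ with probability tending to $1-2u$. ∎

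## References

Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105, 493–505.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. *American Economic Review* 93, 113–132.

Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. *Journal of Econometrics* 174, 1–14.

Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium* 5, 111–150.

Bai, J. and S. Ng (2010). Instrumental variable estimation in a data rich environment. *Econometric Theory* 26, 1577–1606.

Ban, K., Z. Chen and D. Kédagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

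Brown, N., K. Butts and J. Westerlund (2023). Simple difference-in-differences estimation in fixed-T panels. arXiv:2301.11358.

Conley, T. G. and C. R. Taber (2011). Inference with "difference in differences" with a small number of policy changes. *Review of Economics and Statistics* 93, 113–125.

Deng, Y., H. Wei and Z. Ouyang (2026). Difference-in-differences with a mediator. arXiv:2604.24049.

Frölich, M. and M. Huber (2017). Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables. *Journal of the Royal Statistical Society B* 79, 1645–1666.

Gobillon, L. and T. Magnac (2016). Regional policy evaluation: interactive fixed effects and synthetic controls. *Review of Economics and Statistics* 98, 535–551.

Hayakawa, K. and T. Yamagata (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.

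Huber, M. and S. J. Oberhänsli (2026). Difference-in-differences for mediation analysis using double machine learning. arXiv:2602.23877.

Imai, K., L. Keele and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25, 51–71.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Juodis, A. and V. Sarafidis (2022). A linear estimator for factor-augmented fixed-T panels with endogenous regressors. *Journal of Business & Economic Statistics* 40, 1–15.

Kaddoura, Y. (2026). Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.

Kang, H., A. Zhang, T. T. Cai and D. S. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association* 111, 132–144.

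Kleiman, S. L. and D. Laksov (1972). Schubert calculus. *American Mathematical Monthly* 79, 1061–1082.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20, 69–76.

Li, T. and Q. Vuong (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65, 139–165.

Longuet-Higgins, H. C. (1981). A computer algorithm for reconstructing a scene from two projections. *Nature* 293, 133–135.

Mellace, G. and A. Pasquini (2019). Mediation analysis synthetic control. arXiv:1909.12073.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

Xu, Y. (2017). Generalized synthetic control method. *Political Analysis* 25, 57–76.

Zeleneev, A. (2024). Endogeneity in panel and network models: identification without IV. Presentation slides, University College London.
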